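\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Q{{\mathbb Q}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\trdeg}{trdeg}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\theoremstyle{definition}
\newtheorem{definition}{\bf Definition}
\newtheorem{example}{\bf Example}

\begin{document}

\title{Pinch points and the limits of exact polynomial optimization with Fritz John conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $g_1,\dots,g_m$ be real polynomials in $n\ge 2$ variables, and let $S$ be the set where they are all non-negative. Call $g$ exact if the preordering-based semidefinite relaxations strengthened with the Fritz John conditions converge finitely for every polynomial that attains its minimum on $S$. Mai proved that $g$ is exact when its set of critical points is finite, and that this holds outside a hypersurface in the space of coefficients.

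We determine how far these results extend. Assume that the feasible critical points lie, up to a finite set, on an ordinary double curve of $g_1=0$. If $S$ is compact and contains all complex pinch points of this curve, then $g$ is exact. If one pinch point is non-real or infeasible, then $g$ is not exact, provided that the hypersurface $g_1=0$ is irreducible off the curve and has a smooth real point where the other constraints are strict. We deduce that the non-exact tuples of given degrees have codimension exactly
\[
n(d-2)+3\,,
\]
where $d$ is the smallest degree and $(n-1)(d-2)\ge2$. We also construct a convex basic semi-algebraic body in $\R^3$ that has no exact description.
\end{abstract}

\tableofcontents

\section{Introduction}

Lasserre's hierarchy \cite{lasserre} bounds the minimum of a polynomial on a basic semi-algebraic set from below by a sequence of semidefinite programs. Nie \cite{nie14} showed that it converges finitely under the Archimedean condition and the classical optimality conditions, and Huang \cite{huang} has recently bounded the order needed in that case. In general finite convergence can fail, and it is NP-hard to recognize \cite{vargas}. One remedy is to add first-order optimality conditions as equations. This was done with the gradient in \cite{nds}, with the Karush--Kuhn--Tucker conditions in \cite{dnp}, and with the Fritz John conditions by Mai \cite{mai}. This paper is about the constraints for which the last method works for all objectives.

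Given $f,g_1,\dots,g_m\in\R[x]$, where $x=(x_1,\dots,x_n)$ and $n\ge2$, consider
\begin{equation}\label{eq:pop}
f^\star:=\inf_{x\in S(g)}f(x)\,,\qquad S(g):=\{x\in\R^n\,:\,g_j(x)\ge0\,,\ j=1,\dots,m\}\,.
\end{equation}
With multipliers $\bar\lambda=(\lambda_0,\dots,\lambda_m)$, the two systems of \cite{mai} are
\begin{align*}
h_{\rm FJ}&:=\Big(\lambda_0\nabla f-\sum_{j=1}^m\lambda_j\nabla g_j,\ \lambda_1g_1,\dots,\lambda_mg_m,\ 1-\sum_{j=0}^m\lambda_j^2\Big)\,,\\
h_{\rm FJ}^+&:=\Big(\lambda_0^2\nabla f-\sum_{j=1}^m\lambda_j^2\nabla g_j,\ \lambda_1^2g_1,\dots,\lambda_m^2g_m,\ 1-\sum_{j=0}^m\lambda_j^2\Big)\,.
\end{align*}
Let $h$ be either of them. Unless we say otherwise, every statement holds for both choices. The preordering $P(g)[x,\bar\lambda]$ consists of the sums $\sum_{\alpha\in\{0,1\}^m}\sigma_\alpha g^\alpha$, where the $\sigma_\alpha$ are sums of squares in $\R[x,\bar\lambda]$. The relaxation of order $k$ has the value
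\[
\rho_k:=\sup\Big\{\xi\in\R\,:\,f-\xi=\sum_\alpha\sigma_\alpha g^\alpha+\sum_i\psi_ih_i\Big\}\,,
\]
where $\psi_i\in\R[x,\bar\lambda]$ and every term has degree at most $2k$. We call $g$ \emph{exact} if, for every $f$ that attains its minimum on $S(g)$, there is $k$ with $\rho_k=f^\star$.

The set of critical points $C(g)$ consists of the $x\in\R^n$ at which the gradients of those $g_j$ that vanish at $x$ are linearly dependent. Mai proves that $\rho_k=f^\star$ for large $k$ if the minimum is attained and $f(C(g)\cap S(g))$ is finite \cite[Theorem 7]{mai}. He shows that $C(g)$ is empty outside a hypersurface in the space of coefficients \cite[Theorem 2]{mai}. He also shows that concave constraints whose feasible set has non-empty interior are exact for $h_{\rm FJ}^+$ \cite[Corollary 2]{mai}. In \cite[Section 3]{mai} he asks what happens when $f(C(g))$ is infinite.

We answer this question for the simplest curves of critical points. Write $V(\cdot)$ and $V_\C(\cdot)$ for real and complex zero sets.

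\begin{definition}\label{def:double}
Let $\Gamma\subset\C^n$ be a non-singular irreducible algebraic curve with infinitely many points in $S(g)$. Assume that $g_1$ and $\nabla g_1$ vanish on $\Gamma$, and that $(C(g)\cap S(g))\setminus\Gamma$ is finite. Near $p\in\Gamma$, take holomorphic coordinates $(y,z)\in\C^{n-1}\times\C$ centered at $p$ with $\Gamma=\{y=0\}$, and write
\[
g_1=y^\top H(z)y+O(|y|^3)\,,\qquad H=H^\top,\qquad \delta(z):=\det H(z)\,.
\]
We call $\Gamma$ an \emph{ordinary double curve} of $g$ if, for every $p\in\Gamma$, the function $\delta(z)g_2(0,z)\cdots g_m(0,z)$ vanishes to order at most one at $z=0$. We call $p$ a \emph{pinch point} if $\delta(0)=0$.
\end{definition}

These notions do not depend on the coordinates. Our first result says that exactness is decided by the position of the pinch points, the non-real ones included.

\begin{theorem}\label{theo:pinch}
Assume that $g$ has an ordinary double curve $\Gamma$.
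\begin{enumerate}
\item If $S(g)$ is compact and contains every pinch point, then $g$ is exact.
\item Assume that $V_\C(g_1)\setminus\Gamma$ is irreducible and contains a real point $x^\circ$ with $\nabla g_1(x^\circ)\ne0$ and $g_j(x^\circ)>0$ for $j\ge2$. If some pinch point is not in $S(g)$, then $g$ is not exact.
\end{enumerate}
\end{theorem}

As an illustration, take the single constraint
\begin{equation}\label{eq:quartic}
G_a:=x_3^2(x_1+a)-(x_1^2+x_2^2+x_3^2-1)^2\,.
\end{equation}
Its feasible set is compact and its set of critical points is a circle. For $|a|<1$ the real surface $G_a=0$ has two pinch points, and $G_a$ is exact. For $a>1$ the only real singularities are two sheets crossing transversally along the circle. Yet finite convergence then fails for a quadratic objective, none of whose minimizers is on the circle (Example \ref{exam:fail}).

Our second result is the sharp form of Mai's genericity theorem. Let $\R[x]_d$ be the space of polynomials of degree at most $d$.

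\begin{theorem}\label{theo:codim}
Let $m\ge1$ and $d=d_1\le\dots\le d_m$, with $(n-1)(d-2)\ge2$. The set of non-exact tuples in $\R[x]_{d_1}\times\dots\times\R[x]_{d_m}$ is contained in an algebraic set of codimension $n(d-2)+3$, and it contains a semi-algebraic set of this codimension. If one of $d_2,\dots,d_m$ is even, the latter set can be chosen to consist of tuples satisfying the Archimedean condition.
\end{theorem}

Thus the exceptional hypersurface of \cite{mai} can be replaced by a much smaller set, and no weakening of the finiteness assumption can lower its dimension further. The degree of the objective is not restricted in Theorem \ref{theo:codim}. We do not determine the codimension among single constraints with compact feasible set.

One may hope to escape the exceptional set by describing $S(g)$ differently. Our third result rules this out, even for convex sets, and finds the first dimension in which it happens for $h_{\rm FJ}^+$.

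\begin{theorem}\label{theo:convex}
The set $L:=S(-G_2,\,1-x_1^2-x_2^2-x_3^2)\subset\R^3$ is compact and convex with non-empty interior. For every tuple $g$ with $S(g)=L$, there is a quartic $f$ such that $\rho_k<f^\star$ for all $k$. In contrast, every convex set $S(g)\subset\R^2$ with non-empty interior has a description that is exact for $h_{\rm FJ}^+$.
\end{theorem}

The negative statements also hold for the weaker relaxations that use the quadratic module in place of the preordering.

Failure comes from a curve of minimizers whose complexification passes through an infeasible pinch point. The squares in a representation of $f-f^\star$ must vanish on that curve, so they have a double zero at the pinch point, while $f-f^\star$ has a simple zero there along $\Gamma$. The idea that non-real points can obstruct sums of squares appears in Benoist's study of bad points \cite{benoist}. For the positive statement we work modulo $(f-f^\star)^2$, following Scheiderer \cite{scheiderer} and Kuhlmann--Marshall--Schwartz \cite{kms}. The new step is a local analysis of the complex Fritz John equations along $\Gamma$. The two local models of $g_1$ are Siersma's singularities $A_\infty$ and $D_\infty$ \cite{siersma}.

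In the counterexamples of \cite{mai}, the minimizer is a critical point, and no representation exists even over $C(g)$. The obstruction found here cannot be seen on $C(g)$ alone. The degree bounds of \cite{maicomplexity} for representations without denominators keep the finiteness assumption. The works \cite{bucero,baldi,maimagron} use other systems of equations, and \cite[Section 6]{mai} uses a denominator. Our results concern $h_{\rm FJ}$ and $h_{\rm FJ}^+$ without denominators.

For $m=1$, the number $n(d-2)+3$ is known as the codimension of the hypersurfaces with non-isolated singularities; see Slavov \cite{slavov} for large $d$, and Tseng \cite{tseng}. We prove the count for tuples of mixed degrees. It uses a device that we take from Pukhlikov \cite{pukhlikov} and \cite{tseng}: fix the span of the curve, then impose the equations one at a time.

Section \ref{sec:proof} proves Theorems \ref{theo:pinch} and \ref{theo:codim}. Section \ref{sec:examples} treats the quartics \eqref{eq:quartic}, and Section \ref{sec:convex} proves Theorem \ref{theo:convex}.

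\section{Proof of the main results}\label{sec:proof}

\subsection{Preliminaries}

Set
\[
W:=(S(g)\times\R^{m+1})\cap V(h)\,,\qquad e:=(0,1,0,\dots,0)\in\R^{m+1}\,.
\]
The first lemma turns finite convergence into a representation on $W$.

\begin{lemma}\label{lem:equiv}
Assume that $f^\star$ is attained. Then $\rho_k=f^\star$ for some $k$ if and only if $f-f^\star=q$ on $W$ for some $q\in P(g)[x,\bar\lambda]$.
\end{lemma}
\begin{proof}
The ``if'' part is proved in \cite[Section 5.4]{mai} by the method of \cite{nie13}. For the converse it suffices to show that the functions on $W$ of the form $\sum_\alpha\sigma_\alpha g^\alpha$ with $\deg\sigma_\alpha\le2k$ form a closed cone. We recall the standard argument (cf.\ \cite{marshall}). Let $v_\alpha$ be a basis of the polynomials of degree at most $k$ modulo those that vanish on $W\cap\{g^\alpha>0\}$. The cone is the image of the tuples of positive semidefinite matrices $(M_\alpha)$ under the linear map $(M_\alpha)\mapsto\sum_\alpha g^\alpha v_\alpha^\top M_\alpha v_\alpha|_W$. No non-zero such tuple is sent to zero, so the image is closed.
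\end{proof}

The next lemma is a form of a principle from \cite{scheiderer,kms}.

\begin{lemma}\label{lem:square}
Assume that $S(g)$ is compact and that $f\ge0$ on $S(g)$. If $f=q+af^2$ on $W$ with $q\in P(g)[x,\bar\lambda]$ and $a\in\R[x,\bar\lambda]$, then $f$ agrees on $W$ with an element of $P(g)[x,\bar\lambda]$.
\end{lemma}
\begin{proof}
For any function $b$ we have, on $W$,
\[
f=(1-bf)^2q+f^2w\,,\qquad w:=b(2-bf)+a(1-bf)^2\,.
\]
If $N>\max_W|a|$ and $b=N/(1+Nf)$, then $w\ge(N+a)/(1+Nf)^2>0$ on $W$. By uniform approximation, $w>0$ on $W$ also for some polynomial $b$. By Schm\"udgen's Positivstellensatz \cite{schmudgen}, this $w$ agrees on $W$ with an element of $P(g)[x,\bar\lambda]$.
\end{proof}

We use the following normal forms (cf.\ \cite{siersma}).

\begin{lemma}\label{lem:normal}
Let $\Gamma$ be an ordinary double curve of $g$, and let $p\in\Gamma$. There are holomorphic coordinates centered at $p$, in which $\Gamma$ is the $z$-axis, with the following properties.
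\begin{enumerate}
\item If $p$ is not a pinch point, then $g_1=y_1^2+\dots+y_{n-1}^2$. If moreover $g_j(p)=0$ for some $j\ge2$, then $j$ is unique and $g_j=z$.
\item If $p$ is a pinch point, then $g_1=zu^2+R(y)$, where $(u,y,z)\in\C\times\C^{n-2}\times\C$ and $R$ is a non-degenerate quadratic form. If $p$ is real, then the coordinates and $R$ can be chosen real.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first case, a constraint $g_j$ with $j\ge2$ that vanishes at $p$ has a simple zero on $\Gamma$, so we may take it as $z$. Then apply the Morse lemma with parameter $z$.

In the second case, $\delta'(0)=\operatorname{tr}(\operatorname{adj}H(0)\,H'(0))\ne0$. Hence $\ker H(0)$ is spanned by one vector $\xi$, and $\xi^\top H'(0)\xi\ne0$. Take the $u$-axis along $\xi$, and apply the Morse lemma to the other $n-2$ transversal variables, with parameters $(u,z)$. The critical point has the form $(uE(u,z),z)$ with $E(0,0)=\xi$. We obtain $g_1=R(y)+u^2\psi(u,z)$ with $\psi(0,0)=0$ and $\partial_z\psi(0,0)=\xi^\top H'(0)\xi$. Take $\psi$ as the new coordinate $z$.
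\end{proof}

We also use Bertini's theorems \cite[Theorem 6.3]{jouanolou} in the following form. If a linear system defines an injective morphism on an irreducible complex variety of dimension $s$, then fewer than $s$ general members cut out an irreducible subvariety of the expected dimension. General members of base-point-free systems on a smooth variety meet transversally. When the systems are defined over $\R$, general members can be chosen real.

\subsection{Proof of the representations}

In this subsection $\Gamma$ is an ordinary double curve, all of whose pinch points lie in $S(g)$. We fix $f\in\R[x]$ that is non-negative on $S(g)$ and not constant on $\Gamma$.

We begin by showing that multipliers stay bounded near a feasible pinch point, even at complex points. The notation $A\lesssim B$ means that $A\le cB$ for a constant $c$.

\begin{lemma}\label{lem:bounded}
Let $p$ be a pinch point with $f(p)=0$. There is no sequence of points $(x,\tau)\in\C^n\times\C$ tending to $(p,0)$ with
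\begin{equation}\label{eq:seq}
x\ne p\,,\qquad \tau\ne0\,,\qquad f(x)=g_1(x)=0\,,\qquad \tau\nabla f(x)=\nabla g_1(x)\,.
\end{equation}
\end{lemma}
\begin{proof}
Use the real coordinates of Lemma \ref{lem:normal}, so that $g_1=zu^2+R(y)$. The other constraints are positive at $p$. Hence, near the origin, $f$ is non-negative on the real $z$-axis and, for some $\varepsilon>0$, on the real set
\begin{equation}\label{eq:cone}
z\ge0\,,\qquad |y|\le\varepsilon\sqrt z\,|u|\,.
\end{equation}
In particular, $f(0,0,z)$ has an even order $2l\ge2$, and $f(u,0,0)\ge0$. Suppose that a sequence \eqref{eq:seq} exists. The zero of $f$ on the $z$-axis is isolated, so we may assume that the points $x$ are off this axis. Then $\nabla g_1(x)\ne0$.

\smallskip
\emph{Case 1: $\partial_u^2f(0)=0$.} Then $f(u,0,0)=O(u^4)$. Consider the ideals of germs $J_0=(y,zu,u^2)$ and $J=J_0+(z^l)$. The first is generated by the partial derivatives of $g_1$. Apart from $zu^2$, the only monomials outside $J^2$ that can occur in $f$ are
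\begin{equation}\label{eq:monomials}
z^ju\quad(j\le l)\,,\qquad z^jy_i\quad(j<l)\,,\qquad uy_i\,.
\end{equation}
Substitute $z=t^2$, $u=\alpha t^{2l-1}$, $y=\beta t^{2l}$, with $t>0$ and $|\beta|\le\varepsilon|\alpha|$. These points satisfy \eqref{eq:cone}. The monomial $zu^2$ and the elements of $J^2$ become $O(t^{4l})$, while the monomials \eqref{eq:monomials} have lower order in $t$. If one of them occurred in $f$, the leading coefficient in $t$ would be a non-zero linear combination of $\alpha$, $\beta_i$ and $\alpha\beta_i$ that is non-negative for $|\beta|\le\varepsilon|\alpha|$. This is impossible, because its average over the signs of $\alpha$ and $\beta$ is zero.

Thus $F:=f-cg_1\in J^2$ for some $c\in\R$. Write $F=Uz^{2l}+z^lF_1+F_2$ with $F_1\in J_0$ and $F_2\in J_0^2$. Restriction to the $z$-axis shows that $U(0)\ne0$. Along the sequence we have $F=0$, and so $|z^l|\lesssim|\nabla g_1|$. The partial derivatives of $F$ belong to $J$. Therefore $|\nabla f|\lesssim|\nabla g_1|$, which contradicts $\tau\to0$.

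\smallskip
\emph{Case 2: $\partial_u^2f(0)>0$.} Let $u=\varphi(y,z)$ solve $\partial_uf=0$, and set $v=u-\varphi(y,z)$ and $\varphi_0(z)=\varphi(0,z)$. Then
\[
f=Uv^2+A(z)+B(z)^\top y+O(|y|^2)\,,\qquad U(0)>0\,,
\]
where the last three terms do not depend on $u$. We claim that, for small complex $z$,
\begin{equation}\label{eq:B}
|B(z)|^2\lesssim|A(z)|+|z|\,|\varphi_0(z)|^2\,.
\end{equation}
Let $b=\ord\varphi_0$, which may be infinite. For small $z>0$ we have $A(z)=f(\varphi_0(z),0,z)\ge0$. Since $f(0,0,z)=U\varphi_0^2+A$, it follows that $\min(2b,\ord A)=2l$.

If $\ord A=2l$, substitute $z=t^2$, $u=t^{2l}$, $y=\beta t^{2l+1}$ with $|\beta|\le\varepsilon$. We get $t^{2l+1}B(t^2)^\top\beta+O(t^{4l})\ge0$. Hence $2\ord B\ge2l-1$, and so $\ord B\ge l$.

If $\ord A>2l$, then $b=l$. Substitute $z=t^2$, $y=\beta t^{2l+1}$, $u=\varphi(y,z)$. For small $\beta$ and $t$ these points satisfy \eqref{eq:cone}. We get $t^{2l+1}B(t^2)^\top\beta+O(t^{4l+2})\ge0$, so $2\ord B\ge2l+1$. In both cases \eqref{eq:B} follows.

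Now follow the sequence. The $u$- and $y$-components of $\tau\nabla f=\nabla g_1$, and the equation $g_1=0$, give in turn
\[
|\tau v|\lesssim|zu|\,,\qquad |y|\lesssim|\tau|(|v|+|B|+|y|)\,,\qquad |z|^{1/2}|u|\lesssim|y|\,.
\]
Since $z$ and $\tau$ tend to zero, we deduce
\begin{equation}\label{eq:small}
|y|\lesssim|\tau||B|\,,\qquad |z|^{1/2}|u|\lesssim|\tau||B|\,,\qquad |v|\lesssim|z|^{1/2}|B|\,.
\end{equation}
From $\varphi_0=u-v+O(|y|)$ and $f=0$, we see that the right side of \eqref{eq:B} is at most $o(1)|B|^2$. So $B=0$ eventually. Then \eqref{eq:small} gives $y=0$, $u=\varphi_0(z)$ and $zu=0$. As $\varphi_0(0)=0$, this forces $u=0$. Thus $x$ is on the $z$-axis, a contradiction.
\end{proof}

Let $Y^\circ$ be the set of $(x,\tau,\nu)\in\C^n\times\C\times\C^{m-1}$ with $\tau\ne0$ and
\[
f=g_1=0\,,\qquad \tau\nabla f=\nabla g_1+\sum_{j=2}^m\nu_j\nabla g_j\,,\qquad \nu_jg_j=0\quad(j\ge2)\,.
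\]
Let $Y$ be its Zariski closure, which is also its Euclidean closure. We write $\ord_p$ for the order of vanishing along $\Gamma$ at $p$.

\begin{lemma}\label{lem:local}
For every $p\in\Gamma$ with $f(p)=0$, there are $\gamma\in\{1,g_2,\dots,g_m\}$ and $s\in\R[x,\tau,\nu]$ such that $\gamma s^2$ vanishes on $Y$ and
\[
\ord_p\big(\gamma\, s(\cdot,0,0)^2\big)\le\ord_pf\,.
\]
\end{lemma}
\begin{proof}
Suppose first that $p$ is a pinch point. By Lemma \ref{lem:bounded}, the closure of $Y^\circ\cap\{x\ne p\}$ does not contain $(p,0,0)$. Take a real polynomial that vanishes on this closure but not at $(p,0,0)$. Multiply it by a real affine function of $x$ with a simple zero on $\Gamma$ at $p$. The product $s$ works with $\gamma=1$, since $\ord_pf\ge2$.

Otherwise, use the first normal form of Lemma \ref{lem:normal}. Near $(p,0,0)$, the equation $\tau\nabla_yf=2y$ has a unique solution $y=\tau\eta(\tau,z)$, with $\eta$ holomorphic. On $Y^\circ$ we have $\nu_j=0$ if $g_j(p)\ne0$, and $\nu_j=\tau\partial_zf$ if $g_j=z$. So the germ of $Y$ lies in a smooth surface with coordinates $(\tau,z)$. The curve $\tau=0$ of this surface is $\Gamma\times\{(0,0)\}$. On the surface define
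\[
\Phi(\tau,z):=f(\tau\eta,z)-\tau\,\eta^\top\eta\,.
\]
Then $\Phi(0,z)=f(0,z)$ is not identically zero. For $\tau\ne0$, $\Phi$ is the critical value of $f-g_1/\tau$ with respect to $y$. Hence
\[
\partial_\tau\Phi=g_1/\tau^2\,,\qquad \partial_z\Phi=\partial_zf\,.
\]
It follows that $\Phi$ vanishes on $Y$. The point $(p,0,0)$ is not in $Y^\circ$, so it is not an isolated point of $Y$. The germ of $Y$ is therefore a finite, possibly empty, union of curve branches. Moreover, $d\Phi$ vanishes on each branch, with the possible exception of the branch $z=0$ when some $g_j$ equals $z$.

If some $g_j$ equals $z$ and this branch is present, set $\gamma=g_j$. Otherwise set $\gamma=1$. Let $Y'$ be the union of the irreducible components of $Y$ on which $\gamma$ is not identically zero. Let $\kappa$ be a reduced equation of its germ in the surface, with $\kappa=1$ if the germ is empty. Then $\gamma\kappa^2$ divides $\Phi$.

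The ideal of holomorphic germs vanishing on $Y'$ is generated by the polynomials vanishing on $Y'$ \cite[Proposition 4]{serre}. These can be taken real, because $Y'$ is stable under conjugation. So one such real polynomial $s$ satisfies $\ord_ps(\cdot,0,0)\le\ord\kappa(0,\cdot)$. This $s$ has the required properties.
\end{proof}

\subsubsection*{Proof of the first statement of Theorem \ref{theo:pinch}}
\begin{proof}
We may assume that $f^\star=0$. If $f$ is constant on $\Gamma$, then $f(C(g)\cap S(g))$ is finite and \cite[Theorem 7]{mai} applies. So assume that it is not. Let $Z$ be the finite set of complex zeros of $f$ on $\Gamma$, and set
\[
F:=(C(g)\cap S(g))\setminus\Gamma\,,\qquad W_1:=(\Gamma\cap S(g))\times\{\pm e\}\,.
\]
At a point of $\Gamma$, at most one of $g_2,\dots,g_m$ vanishes, and its gradient is non-zero. Hence every point of $W\setminus W_1$ has $\lambda_0\ne0$ or $x\in F$. A polynomial takes finitely many values at its Karush--Kuhn--Tucker points \cite[Lemma 3.3]{dnp}. Thus $f$ takes finitely many values on $W\setminus W_1$.

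For $p\in Z$, take $\gamma_p$ and $s_p$ from Lemma \ref{lem:local}. Set
\[
\hat s_p:=\lambda_1^{2N}s_p\Big(x,\frac{\lambda_0}{\lambda_1},\frac{\lambda_2}{\lambda_1},\dots,\frac{\lambda_m}{\lambda_1}\Big)\,,
\]
with the quotients squared if $h=h_{\rm FJ}^+$. For large $N$ this is a polynomial divisible by $\lambda_1$. Then $\gamma_p\hat s_p^2$ vanishes at all points of $W$ with $f=0$ and $\lambda_0\ne0$.

The real rational function $\phi_p:=f/(\gamma_ps_p(\cdot,0,0)^2)$ on $\Gamma$ is regular at $p$, and it is non-negative at the points of $\Gamma\cap S(g)$ near $p$. We claim that it agrees at $p$, to any prescribed order, with some $t_p\in P(g)[x]$. Work in the corresponding finite-dimensional local quotient of $\R[\Gamma]$.
\begin{itemize}
\item If $p$ is not real, then $-1$ is a square in this ring. If $p$ is real and $g_j(p)<0$, then $-1$ is $g_j$ times a square. In both cases the claim holds because every element is a difference of two squares.
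\item If $p\in S(g)$, then non-negativity shows that $\phi_p$ is a square, or a square times the constraint $g_j$, $j\ge2$, that has a simple zero at $p$.
\end{itemize}
By the Chinese remainder theorem, after multiplying $t_p$ by a square we may also assume that it vanishes on $F$, and to high order on $Z\setminus\{p,\bar p\}$.

Let $q:=\sum_pt_p\gamma_p\hat s_p^2\in P(g)[x,\bar\lambda]$, with one term for each real point and each conjugate pair in $Z$. Then $q(x,\pm e)\equiv f$ modulo $f^2$ in $\R[\Gamma]$. So $r:=f-q-af^2$ vanishes on $W_1$ for some $a\in\R[x]$. By construction, $r$ also vanishes at the points of $W\setminus W_1$ where $f=0$. Let $c_1,\dots,c_l$ be the non-zero values of $f$ on $W\setminus W_1$. Then
\[
r\prod_{i=1}^l(1-f^2/c_i^2)=0\quad\text{on }W\,,
\]
so $r$ agrees on $W$ with a multiple of $f^2$. Lemmas \ref{lem:square} and \ref{lem:equiv} finish the proof.
\end{proof}

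\subsection{Proof of the obstruction}

All our negative results rest on the following lemma.

\begin{lemma}\label{lem:obstruction}
Let $f\ge0$ on $S(g)$. Let $\Gamma,K\subset\C^n$ be irreducible curves, each with infinitely many points in $S(g)$, and let $p\in K$ be a non-singular point of $\Gamma$. Let $\theta_0,\theta_1\in\R[x]$ be non-negative on $K\cap S(g)$, with $\theta_0(p)=0$ and $\theta_1(p)\ne0$. Assume that:
\begin{enumerate}
\item $g_1$ and $\nabla g_1$ vanish on $\Gamma$;
\item $f=g_1=0$ and $\theta_0\nabla f=\theta_1\nabla g_1$ on $K$;
\item every $g_j$ that vanishes identically on $K$ also vanishes identically on $\Gamma$;
\item $f|_\Gamma$ has a simple zero at $p$.
\end{enumerate}
Then $f^\star=0$ is attained, and $\rho_k<0$ for all $k$.
\end{lemma}
\begin{proof}
The points of $K\cap S(g)$ are minimizers, so $\rho_k\le f^\star=0$. Suppose that equality holds for some $k$. By Lemma \ref{lem:equiv}, $f=\sum_\alpha\sigma_\alpha g^\alpha$ on $W$.

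Remove from $K\cap S(g)$ the finitely many zeros of $\theta_1$ and of those $g_j$ that do not vanish identically on $K$. Over each remaining point, $W$ contains two points $(x,\pm\bar\lambda)$ with $\lambda_2=\dots=\lambda_m=0$ and, for $i=0,1$,
\[
\lambda_i^2=\frac{\theta_i^2}{\theta_0^2+\theta_1^2}\quad\text{if }h=h_{\rm FJ}\,,\qquad
\lambda_i^2=\frac{\theta_i}{\theta_0+\theta_1}\quad\text{if }h=h_{\rm FJ}^+\,.
\]
Let $\widetilde K$ be the complex Zariski closure of all these points. The denominators do not vanish at $p$, so the projection $\widetilde K\to K$ is finite over a Zariski neighborhood of $p$. Its image is dense, and therefore contains $p$. The only possible points over $p$ are $(p,\pm e)$. By symmetry, both belong to $\widetilde K$.

At the chosen points of $W$, the terms $\sigma_\alpha g^\alpha$ are non-negative and have sum zero. So if $g^\alpha$ is not identically zero on $K$, then every polynomial whose square occurs in $\sigma_\alpha$ vanishes on $\widetilde K$, and hence at $(p,e)$. The other products $g^\alpha$ vanish on $\Gamma$.

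The identity $f(x)=\sum_\alpha\sigma_\alpha(x,e)g^\alpha(x)$ holds on $\Gamma\cap S(g)$, hence on $\Gamma$. We have just shown that its right side vanishes to order at least two at $p$. This contradicts the last assumption.
\end{proof}

\subsubsection*{Proof of the second statement of Theorem \ref{theo:pinch}}
\begin{proof}
Let $p\notin S(g)$ be a pinch point. Use coordinates at $p$ with $g_1=zu^2+R(y)$. The kernel $T$ of the Hessian of $g_1$ at $p$ is spanned by $\partial_u$ and $\partial_z$.

\smallskip
\emph{The curve.} Let $\mathfrak a\subset\C[x]$ be the ideal of polynomials that vanish on $\Gamma\cup\{x^\circ\}$ and whose differentials at $p$ and $\bar p$ vanish on $T$ and $\bar T$, respectively. It is defined over $\R$, and its zero set is $\Gamma\cup\{x^\circ\}$. The differentials of its elements fill the annihilator of $T$ at $p$, and the whole cotangent space at $x^\circ$. For large $D$, its elements of degree at most $D$ define an injective morphism on $\C^n\setminus(\Gamma\cup\{x^\circ\})$.

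Take general real elements $w_1,\dots,w_{n-2}$ of this linear system. By Bertini's theorem, they cut out an irreducible curve in $V_\C(g_1)\setminus(\Gamma\cup\{x^\circ\})$. Let $K$ be its closure. The differentials of $g_1,w_1,\dots,w_{n-2}$ are independent at $x^\circ$. So $K$ contains a real arc through $x^\circ$, on which $g_2,\dots,g_m$ are positive.

Near $p$, the surface $w=0$ is smooth, contains $\Gamma$, and has tangent plane $T$. It is thus a graph $y=uE(u,z)$ with $E(0,0)=0$, and $g_1=u^2(z+R(E))$ on it. Hence, near $p$, the curve $K$ is given in this surface by $z+R(E)=0$. It is non-singular at $p$ with local parameter $u$, and both $y$ and $z$ are $O(u^2)$ on it. Consequently, along $K$,
\begin{equation}\label{eq:dg}
dg_1=u^2\big(dz+\text{a holomorphic combination of }du,dy_1,\dots,dy_{n-2}\big)\,.
\end{equation}

\smallskip
\emph{The objective.} There is $\pi\in\R[x]$ with $\pi(p)=0$ and $\pi\ge1$ on $S(g)$. Take a multiple of $|x-p|^2$ if $p$ is real, and of $(x_i-p_i)(x_i-\bar p_i)$ if $p_i\notin\R$. There is also $\omega\in\R[x]$ with a simple zero on $K$ at $p$. Indeed, $K$ is defined over $\R$, and real polynomials have arbitrary first-order jets at a non-real point. Set $\theta_0:=\omega^2+\pi^4$. Then $\theta_0\ge1$ on $S(g)$, and $\theta_0|_K$ has a zero of order exactly two at $p$.

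Let $I=(b_1,\dots,b_l)$ be the ideal of $K$, with real generators. Since $K$ is non-singular at $p$, the differential identifies $I/I^2$ near $p$ with the conormal bundle of $K$. By \eqref{eq:dg}, $g_1\in\theta_0I+I^2$ in the local ring at $p$. Hence $a g_1\in(\theta_0)+I^2$ for a polynomial $a$ with $a(p)\ne0$. Replacing $a$ by its real or imaginary part, we may take it real. With $\theta_1:=a^2$ we obtain real polynomials $f_0$ and $c_{ij}$ such that
\[
\theta_0f_0=\theta_1g_1+\sum_{i,j}c_{ij}b_ib_j\,.
\]
Define
\[
f:=f_0+\Big(1+\sum_{i,j}c_{ij}^2\Big)\sum_ib_i^2\,.
\]
By the Cauchy--Schwarz inequality, $\theta_0f\ge\theta_1g_1\ge0$ on $S(g)$. Also $\theta_0f-\theta_1g_1\in I^2$, so $f=0$ and $\theta_0\,df=\theta_1\,dg_1$ on $K$. Divide the last identity by $u^2$ and let $u\to0$. By \eqref{eq:dg} we get $\partial_zf(p)\ne0$. Thus $f|_\Gamma$ has a simple zero at $p$, and Lemma \ref{lem:obstruction} applies.
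\end{proof}

\subsection{Proof of the codimension}

For $1\le s\le k$, set
\[
\eta(s,k,d):=\binom{d+s}{s}+(k-s)\binom{d+s-1}{s}\,.
\]
In particular, $\eta(1,k,d)=kd+1$.

\begin{lemma}\label{lem:hilbert}
On an irreducible variety of dimension $s\ge1$ that affinely spans $\C^k$, the polynomial functions of degree at most $d$ form a space of dimension at least $\eta(s,k,d)$. For $d\ge3$,
\begin{equation}\label{eq:eta}
\eta(s,k,d)\ge(s-1)\big(k(d-1)+1\big)+k(d-2)+3\,.
\end{equation}
\end{lemma}
\begin{proof}
The first statement is classical. The first difference of the Hilbert function of the projective closure is at least the Hilbert function of a general hyperplane section. This section spans the hyperplane, and it is irreducible if $s\ge2$ \cite[Proposition 18.10]{harris}. For $s=1$ it contains $k$ independent points. Induction on $s$ and $d$ gives the bound.

For $d=3$, the left side of \eqref{eq:eta} minus the right side equals
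\[
\tfrac16(s-1)(s-2)(s-3)+\tfrac12(k-s)(s^2-s+4)\ge0\,.
\]
When $d$ increases by one, the right side increases by $sk$. The left side increases by at least $\binom{s+2}{3}+(k-s)s\ge sk$.
\end{proof}

\begin{lemma}\label{lem:count}
If $3\le d=d_1\le\dots\le d_m$, then the tuples with infinite $C(g)$ form a semi-algebraic set of codimension at least $n(d-2)+3$.
\end{lemma}
\begin{proof}
The set is semi-algebraic and defined over $\Q$. Its dimension is the largest transcendence degree over $\Q$ of the coefficients of one of its members. Let $g$ be a member, and let $N$ be the number of coefficients.

Since $C(g)$ is infinite, there are $J\subset\{1,\dots,m\}$ and $j_0\in J$ for which the variety
\[
\Big\{(x,\lambda)\in\C^n\times\C^J\,:\,\lambda_{j_0}=1\,,\ g_j(x)=0\ (j\in J)\,,\ \sum_{j\in J}\lambda_j\nabla g_j(x)=0\Big\}
\]
contains an irreducible curve $D$ on which $x$ is not constant. Let $\Lambda\subset\C^n$ be the affine span of the projection of $D$, and let $k=\dim\Lambda$. Then $\Lambda$ is defined over a field $\Bbbk\subset\C$ of transcendence degree at most $(k+1)(n-k)$.

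Choose affine coordinates $(t,y)$ over $\Bbbk$ with $\Lambda=\{y=0\}$. For $j\in J$ write
\[
g_j=g_j^{(0)}(t)+\sum_{i=1}^{n-k}y_ig_j^{(i)}(t)+O(|y|^2)\,,\qquad L_i:=\sum_{j\in J}\lambda_jg_j^{(i)}(t)\,.
\]
The tuples $g^{(0)},\dots,g^{(n-k)}$ are disjoint blocks of coefficients. We estimate, block by block, how far the transcendence degree falls short of the number of coefficients. Put $b:=k(d-1)+1$.

\smallskip
\emph{The block $g^{(0)}$.} Let $Y_0\supset D$ be an irreducible component of
\[
\{(t,\lambda)\,:\,\lambda_{j_0}=1\,,\ g^{(0)}(t)=0\,,\ \nabla_tL_0=0\}\,.
\]
Let $r=\dim Y_0$, and let $s$ be the dimension of its projection to $\Lambda$. Every $\Bbbk$-derivation $\partial:\Bbbk(g^{(0)})\to\C$ extends to $\C$. Apply it to the equation $L_0=0$ at a point of $Y_0$. The terms with $\partial t$ and $\partial\lambda$ vanish, so $\sum_j\lambda_j(\partial g_j^{(0)})(t)=0$ on $Y_0$, where $\partial$ acts on coefficients.

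These derivations form a space of dimension $\trdeg_\Bbbk\Bbbk(g^{(0)})$. The shortfall is therefore at least the dimension of the space of functions $\sum_j\lambda_ja_j(t)$ on $Y_0$ with $\deg a_j\le d$. Some $r-s$ of the $\lambda_j$ are algebraically independent over the function field of the projection. Together with $\lambda_{j_0}=1$, they are linearly independent over that field. By Lemma \ref{lem:hilbert}, the shortfall is at least
\[
(r-s+1)\,\eta(s,k,d)\ge\eta(s,k,d)+(r-s)b\,.
\]

\smallskip
\emph{The other blocks.} For $i=1,\dots,n-k$, let $Y_i\supset D$ be an irreducible component of $Y_{i-1}\cap\{L_i=0\}$. The dimension drops at most $r-1$ times. So $L_i$ vanishes on $Y_{i-1}$ for at least $n-k-r+1$ indices $i$. The variety $Y_{i-1}$ is defined over the algebraic closure of $\Bbbk(g^{(0)},\dots,g^{(i-1)})$. For each such index, $g^{(i)}$ therefore lies in a linear subspace defined over this field. This subspace has codimension at least $b$, by Lemma \ref{lem:hilbert} applied to the projection of $D$ in degree $d-1$.

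\smallskip
Adding the shortfalls and using \eqref{eq:eta}, we obtain
\begin{align*}
N-\trdeg_\Q\Q(g)&\ge\eta(s,k,d)+(n-k-s+1)b-(k+1)(n-k)\\
&=\eta(s,k,d)-(s-1)b+(n-k)k(d-2)\\
&\ge k(d-2)+3+(n-k)(d-2)=n(d-2)+3\,.\qedhere
\end{align*}
\end{proof}

\subsubsection*{Proof of Theorem \ref{theo:codim}}
\begin{proof}
By \cite[Theorem 7]{mai}, a non-exact tuple has infinite $C(g)$. By Lemma \ref{lem:count}, the Zariski closure of these tuples has codimension at least $n(d-2)+3$. It remains to construct a family of non-exact tuples of this codimension.

Write $x=(y_1,\dots,y_{n-1},z)$, and let $\Gamma$ be the complex $z$-axis. The tuples for which $g_1$ and $\nabla g_1$ vanish on $\Gamma$ form a linear space $\mathcal L$ of codimension $(d+1)+(n-1)d=nd+1$.

As $d\ge3$, the admissible $g_1$ define an injective morphism on $\C^n\setminus\Gamma$. By Bertini's theorems, for general $g\in\mathcal L$ the set $V_\C(g_1)\setminus\Gamma$ is irreducible and $C(g)=\Gamma\cap\R^n$. The entries of $H(z)$ are arbitrary polynomials of degree at most $d-2$. So $\delta(z)g_2(0,z)\cdots g_m(0,z)$ has only simple roots for general $g\in\mathcal L$, as one sees by taking $H$ diagonal.

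Consider the tuple in $\mathcal L$ with $g_j=2-\sum_ix_i^{d_j}$ for $j\ge2$, and
\[
g_1=\begin{cases}
y_1^2(1+y_1+z^2)-\sum_{i\ge2}y_i^2&\text{if }d\ge4\,,\\[2pt]
y_1^2(1+y_1)+2zy_1y_2-\sum_{i\ge2}y_i^2&\text{if }d=3\text{ (so that }n\ge3)\,.
\end{cases}
\]
It has three properties that persist under small perturbations in $\mathcal L$. First, $g_2,\dots,g_m$ are positive at the origin. Second, there is a point $x^\circ$ as in Theorem \ref{theo:pinch}, namely $(-1,0,\dots,0)$. Third, $\delta=\pm(1+z^2)$ has a non-real root. By the second statement of Theorem \ref{theo:pinch}, $\mathcal L$ contains a non-empty open semi-algebraic set $O$ of non-exact tuples, as close to this tuple as we wish.

For $\alpha,\beta\in\R^{n-1}$ and $g\in O$, the tuple $g(y-\alpha-\beta z,z)$ is also non-exact. Its set of critical points is the line $y=\alpha+\beta z$, so it determines $(\alpha,\beta,g)$. These tuples form a semi-algebraic set of codimension
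\[
nd+1-2(n-1)=n(d-2)+3\,.
\]
If $d_j$ is even for some $j\ge2$, then $\{g_j\ge0\}$ stays compact under small perturbations. The Archimedean condition then follows from \cite{schmudgen}, applied to the single constraint $g_j$.
\end{proof}

\section{Illustrated examples}\label{sec:examples}

From now on, let $r:=x_1^2+x_2^2+x_3^2-1$ and $\Gamma:=V_\C(x_3,r)$. Thus $G_a=x_3^2(x_1+a)-r^2$. For $b\in\R$ we have the identity
\begin{equation}\label{eq:identity}
x_3^2f_{a,b}=G_a+(r-bx_3^2)^2\,,\qquad f_{a,b}:=x_1+a-2br+b^2x_3^2\,.
\end{equation}
Both $G_a$ and $f_{a,b}$ vanish on
\[
K_{a,b}:=V_\C(r-bx_3^2,\ x_1+a-b^2x_3^2)\,,
\]
and \eqref{eq:identity} gives $x_3^2\nabla f_{a,b}=\nabla G_a$ on $K_{a,b}$.

\begin{example}\label{exam:exact}
Let $g=(G_a)$ with $a\ne\pm1$. The set $S(g)$ is compact. At a critical point with $x_3\ne0$, the equations $G_a=0$ and $\nabla G_a=0$ give $x_2=0$, $r=2x_3^2$ and $x_1=1/8$. Then $x_3^2=1/64-1$, which is impossible. So $C(g)$ is the circle $\Gamma\cap\R^3$.

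In the transversal coordinates $y=(x_3,r)$ we have $\delta=-(x_1+a)$. Hence $\Gamma$ is an ordinary double curve with pinch points $(-a,\pm\sqrt{1-a^2},0)$. If $|a|<1$, these lie in $S(g)$. By Theorem \ref{theo:pinch}, the relaxations then converge finitely for every $f$, although $f(C(g))$ is infinite unless $f$ is constant on the circle.
\end{example}

\begin{example}\label{exam:fail}
Let $g=(G_a)$ with $a>1$, and take the quadratic objective
\[
f=f_{a,1}=a+2+x_1-2x_1^2-2x_2^2-x_3^2\,.
\]
By \eqref{eq:identity}, $f\ge0$ at the feasible points with $x_3\ne0$. The other feasible points form the circle $C(g)$, where $f=x_1+a>0$.

The curve $K_{a,1}=V_\C(x_1^2+x_2^2-1,\ x_3^2-x_1-a)$ is irreducible, since $x_1+a$ has simple zeros on $\Gamma$. It has infinitely many real points, all feasible, and it contains $p=(-a,i\sqrt{a^2-1},0)$. Lemma \ref{lem:obstruction}, with $\theta_0=x_3^2$ and $\theta_1=1$, gives
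\[
\rho_k<f^\star=0\qquad\text{for all }k\,.
\]
Here no minimizer is a critical point, so the Karush--Kuhn--Tucker conditions hold at every minimizer. Moreover, every polynomial that is non-negative on the circle $C(g)$ is a sum of squares there.
\end{example}

\section{Convex sets}\label{sec:convex}

We now apply Lemma \ref{lem:obstruction} to the lens enclosed by both sheets of $G_2=0$. Write $G=G_2$, $f_b=f_{2,b}$ and $K_b=K_{2,b}$.

\subsubsection*{Proof of Theorem \ref{theo:convex}}
\begin{proof}
The set $L$ consists of the points of the unit ball at which both functions $r\pm x_3\sqrt{x_1+2}$ are non-positive. On the ball, the Hessian of $x_3\sqrt{x_1+2}$ has norm at most $3/4$, so both functions are convex. Hence $L$ is compact and convex, and the origin is an interior point.

The polynomial $G$ is irreducible. Indeed, it has no component in $x_3=0$, and the substitution $t=r/x_3$ identifies $V_\C(G)\cap\{x_3\ne0\}$ with an open subset of the surface
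\[
x_2^2=1+tx_3-x_3^2-(t^2-2)^2\,.
\]
This surface is irreducible because the right side is not a square. Also $G$ is not a proper power, as it has non-singular zeros.

For $b\le-4$, the curve $K_b$ is given by $x_1=b^2x_3^2-2$ and
\[
x_2^2=-b^4x_3^4+(4b^2+b-1)x_3^2-3\,.
\]
The right side has four distinct real roots. So $K_b$ is irreducible and has infinitely many real points. At these points $G=0$ and $r=bx_3^2<0$, so they belong to $L$. The curves $K_b$ are distinct, and they all contain $p=(-2,i\sqrt3,0)\in\Gamma$.

Let $g$ be any tuple with $S(g)=L$. The boundary of $L$ is a two-dimensional subset of $V(G)$, and each of its points is a zero of some non-zero $g_j$. So, after renumbering, $g_1=-Gw$ for a polynomial $w$. As $G<0$ on a dense subset of $L$, we have $w\ge0$ on $L$. A polynomial that is not divisible by $G$ vanishes identically on only finitely many $K_b$. Fix $b\le-4$ such that every $g_j$ vanishing on $K_b$ is divisible by $G$.

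Set $f:=f_b-NG$. We claim that $f\ge0$ on $L$ for large $N$. Since $L$ is compact and $G\le0$ on $L$, it is enough to check this near each point of $L$. It is clear where $G<0$. Where $x_3\ne0$, it follows from $f_b\ge G/x_3^2$. The remaining points lie on $\Gamma$, where $f_b=x_1+2>0$.

On $K_b$ we have $f=g_1=0$ and
\[
x_3^2w\,\nabla f=(Nx_3^2-1)\nabla g_1\,.
\]
For large $N$, the polynomials $\theta_0=x_3^2w$ and $\theta_1=Nx_3^2-1$ are non-negative on $K_b\cap L$, where $b^2x_3^2=x_1+2\ge1$. They satisfy $\theta_0(p)=0$ and $\theta_1(p)=-1$. Finally, the real points of $\Gamma$ lie in $L$, and $f|_\Gamma=x_1+2$ has a simple zero at $p$. Lemma \ref{lem:obstruction} gives $\rho_k<f^\star$ for all $k$.

\smallskip
Now let $S(g)\subset\R^2$ be convex with non-empty interior, so that it is the closure of its interior. Replace any zero constraint by $1$, and divide each $g_j$ by its largest square factor. This does not change $S(g)$. The reduced curve defined by $g_1\cdots g_m$ has finitely many singular points. Near any other point of $S(g)$, the active constraints are multiples, by non-vanishing functions, of one polynomial with non-zero gradient. These functions have the same sign, since the point is a limit of interior points. So no non-trivial non-negative combination of the active gradients vanishes there.

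Thus only finitely many feasible points admit such a combination. By the second statement of \cite[Theorem 7]{mai}, the new description is exact for $h_{\rm FJ}^+$.
\end{proof}

\end{document}
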